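# Jump-to-reference without normality: sharp bounds and efficient, multiply robust estimation for continuous longitudinal outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jump-to-reference (J2R) imputation targets the effect of a treatment whose benefit is lost on discontinuation. Its standard definition is a formula in a multivariate normal model. The existing multiply robust theory conditions on outcomes recorded under treatment, and so carries part of the benefit forward. We give a model-free theory without carry-over, for continuous outcomes with monotone dropout and with treatment and completion probabilities bounded away from zero. Our estimand replaces each treated history by the control history with the same conditional ranks. It equals standard J2R in the normal model with a common covariance. Under cross-world assumptions on dropout and non-anticipation, and a monotonicity condition on the observed distribution, it is the sharp lower bound on the treatment policy effect. Under Lipschitz conditions, we derive its efficient influence function and a multiply robust estimator that is efficient when the nuisance errors are $o_P(n^{-1/4})$. The error bounds involve no density ratio between the groups, and depend on the number of visits only through the Lipschitz and positivity constants. When only the sizes of the nuisance errors are known, the worst-case rate cannot be improved, even within the normal model with unknown mean functions.

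**Keywords:** Control-based imputation, Knothe–Rosenblatt map, longitudinal clinical trial, partial identification, semiparametric theory.

## 1 Introduction

Participants in longitudinal trials often stop their assigned treatment and provide no further outcomes. The ICH E9(R1) addendum asks that the estimand state how such events are handled (ICH, 2019). Under the *treatment policy* strategy, the target includes the outcomes after discontinuation. Control-based imputation supplies these from the control group, and its jump-to-reference (J2R) version describes a drug whose benefit ends when it is withdrawn.

Carpenter et al. (2013) define these rules for normal outcomes. Let $\nu^1$ and $\nu^0$ be the treated and control mean vectors. Let $\beta_s$ be the control-group coefficient in the regression of the final outcome $Y_t$ on the outcomes $Y_{<s}$ recorded before dropout. The imputed means under J2R and under *copy reference* (CR) are

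$$
\text{J2R: }\ \nu^0_t+\beta_s^{\mathrm T}(Y_{<s}-\nu^1_{<s}),
\qquad
\text{CR: }\ \nu^0_t+\beta_s^{\mathrm T}(Y_{<s}-\nu^0_{<s}).
\tag{1}
$$

J2R keeps the participant's standing within the treated group and removes the treatment effect. CR treats the effect accrued so far as good prognosis.

Liu et al. (2021) removed the parametric model from control-based imputation. They derived an efficient influence function (EIF) and multiply robust estimators, extending the missing-at-random theory of Bang and Robins (2005). Their rule evaluates the control-group regression at the observed treated history. They call it J2R, and note that it retains the earlier treatment benefit. In the normal model it is the second formula in (1).

Less is known about the first formula. White et al. (2020) give it a causal meaning under linear regressions, one of which is not identified. Recent work treats non-normal outcomes through latent normal or copula models (Burger, 2026; Burger et al., 2026). Nordland et al. (2026) give influence-function inference for the effect implied by a chosen imputation model. To our knowledge, J2R without carry-over has no nonparametric efficiency theory and no multiply robust estimator. The obstacle is that dropout depends on the treated trajectory, whereas the subsequent outcome lies on the control trajectory, and the two are never seen together.

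We develop such a theory for continuous outcomes under positivity. It uses three nuisance functions:

- (a) the *propensity score*;
- (b) the *response probability* at each visit, given the history and the group;
- (c) the *outcome law* at each visit, given the history and the group.

The outcome laws determine a *transport map*, which sends a treated history to the control history with the same sequence of conditional ranks. Applying it before imputation defines an estimand $\tau^*$. This is the only extension of the estimand of Liu et al. (2021), from the case with no earlier benefit to carry over, that is invariant to increasing transformations of the treated intermediate outcomes (Theorem 1).

Under cross-world and monotonicity assumptions, $\tau^*$ is the smallest treatment policy effect compatible with the data (Theorem 2). Under Lipschitz conditions, we obtain its EIF and an efficient, multiply robust estimator (Theorems 3–5). A matching worst-case lower bound holds within the normal model with unknown mean functions, and therefore for every extension of standard J2R (Theorem 6).

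Several ingredients are known. The transport map is that of Rosenblatt (1952) and Knothe (1957). Quantile maps between potential outcomes appear in structural nested models (Robins, 1997), and Fernandes Machado et al. (2026) prove consistency of sequential transport in mediation analysis. Our sharpness proof adapts the optimality argument of Rüschendorf (1985), Backhoff et al. (2017) and Backhoff-Veraguas et al. (2022). For a single transport step, efficient and doubly robust estimation are studied by Manole et al. (2021) and Givens et al. (2024), respectively. Our main new tool is Lemma S2, which controls an error in the map as it propagates through all later visits.

Section 2 illustrates the problem with two visits. Section 3 gives the general results, and Section 4 discusses their scope. All proofs are in the Web Appendices.

## 2 Studies with two follow-up times

The two rules in (1) coincide when there is one visit, so we begin with two. Throughout, larger outcomes are better.

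Consider a trial with equal allocation and no covariates, in which only treated participants drop out, and only after the first visit. Let $(Y^a_1,Y^a_2)$ be the outcomes under continued treatment $a$. Suppose they are normal, with means $\nu^a_s$, standard deviations $\sigma^a_s$ and correlation $\rho_a$. Let $R_2(1)$ indicate completion under treatment. If dropouts revert to their control outcome, the treatment policy effect is

$$\tau=E\{R_2(1)(Y^1_2-Y^0_2)\}.$$

**Example 1.** Take unit variances and a common correlation $\rho$. Let $\nu^1_1=\delta$ and let the other means be zero, so that the drug has only an early effect. Let treated participants complete with probability $p$, independently of all outcomes. Then $\tau=0$, whereas the estimand of Liu et al. (2021) equals $(1-p)\rho\delta$.

**Example 2.** Let dropout depend on $Y^1_1$. Suppose all four outcomes are jointly normal and $Y^0_2\perp Y^1_1\mid Y^0_1$. With $\gamma=\operatorname{corr}(Y^0_1,Y^1_1)$, the correct imputation is

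$$
E(Y^0_2\mid Y^1_1)=\nu^0_2+\gamma\rho_0\sigma^0_2\,\frac{Y^1_1-\nu^1_1}{\sigma^1_1}.
$$

The data carry no information on $\gamma$. If $\rho_0>0$ and participants with poor outcomes drop out more often, then $\tau$ is smallest at $\gamma=1$, where ranks are preserved. The J2R rule in (1) corresponds to $\gamma=\sigma^1_1/\sigma^0_1$. It therefore gives the least favourable value when the variances agree, and requires an impossible correlation when $\sigma^1_1>\sigma^0_1$.

Example 2 suggests that conditional ranks should take the place of residuals in a model-free definition.

## 3 Longitudinal data with monotone missingness

We observe $n$ independent copies of $V=(X,A,R_1,R_1Y_1,\dots,R_t,R_tY_t)\sim\mathbb P$. Here $X$ contains the baseline covariates, $A$ is the binary treatment, and $1=R_0\ge R_1\ge\dots\ge R_t$ are the response indicators. Write $H_s=(X,Y_1,\dots,Y_s)$. The nuisance functions $\eta=(e,\pi,F)$ are

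$$
\begin{aligned}
e_a(X)&=P(A=a\mid X),\qquad e=e_1,\\
\pi_s(a,H_{s-1})&=P(R_s=1\mid H_{s-1},R_{s-1}=1,A=a),\qquad \bar\pi_s=\textstyle\prod_{k\le s}\pi_k,\\
F^a_s(y\mid H_{s-1})&=P(Y_s\le y\mid H_{s-1},R_s=1,A=a).
\end{aligned}
$$

Fix $\varepsilon>0$ and an open interval $I\subseteq\mathbb R$. We call $\eta$ **admissible** if $e_a\ge\varepsilon$ and $\bar\pi_t(a,\cdot)\ge\varepsilon$ for both $a$, and every $F^a_s(\cdot\mid h)$ is an increasing bijection from $I$ to $(0,1)$.

Let $\Phi$ be the standard normal distribution function. Define recursively

$$
G^a_s(x,z)=(F^a_s)^{-1}\{\Phi(z_s)\mid x,G^a_{<s}(x,z)\},
\qquad
S^a_s(h_s)=\Phi^{-1}\{F^a_s(y_s\mid h_{s-1})\}.
$$

The map $S^a$ turns a history into its *normal scores*, and $G^a$ inverts it. This is a change of coordinates, and does not assume that the outcomes are normal. The transport map is

$$T(h)=\big(x,\,G^0\{x,S^1(h)\}\big).$$

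Its $s$th outcome coordinate $T_s$ depends only on $h_s$, so it applies to histories of any length.

Let $Z$ be standard normal in $\mathbb R^t$ and independent of $X$. A law $\mathbb P$ is admissible if its nuisance functions are admissible and $E|G^a_t(X,Z)|<\infty$ for both $a$. In score coordinates, the completion probability under treatment, the final control outcome and the final contrast are

$$
p(x,z)=\bar\pi_t\big\{1,(x,G^1_{<t}(x,z))\big\},\qquad b=G^0_t,\qquad \Delta=G^1_t-G^0_t .
$$

Put $m(x)=E\{p(x,Z)\Delta(x,Z)\}$. We write $|\cdot|$ for the Euclidean norm, $\|U\|=(E|U|^2)^{1/2}$, and $\partial_s=\partial/\partial z_s$.

We call an admissible $\eta$, or the corresponding law, **$K$-regular** if there are constants $k_s$ with $\sum_sk_s^2\le K^2$ such that, for every $x$:

- $b(x,\cdot)$ is differentiable, and $\partial_sb(x,\cdot)$ is bounded by $k_s$ and is $k_s$-Lipschitz;
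- $p(x,\cdot)$ and $\Delta(x,\cdot)$ are $K$-Lipschitz, and $E\{\Delta(x,Z)^2\}\le K^2$.

Below, $C$ denotes constants that depend only on $\varepsilon$ and $K$.

In a normal model $b$ is linear in $z$, and one can take $\sum_sk_s^2$ to be the residual variance of the final control outcome. Regularity then requires only a bounded mean effect and Lipschitz response probabilities. Smooth nonlinear and non-normal models are also allowed. The constant $K$ need not grow with $t$. For example, it stays bounded for random walks with steps $t^{-1/2}Z_s$, bounded mean curves and dropout hazards $h(Y_{s-1})/t$, where $h$ is bounded and Lipschitz.

### 3.1 Three formulas for the J2R estimand

Let $\mu^0_t(h_s)$ be the mean of the final outcome when the history $h_s$ is continued according to $F^0_{s+1},\dots,F^0_t$. This is the sequential outcome mean of Liu et al. (2021).

**Theorem 1.** *For admissible $\mathbb P$, the following quantities have a common value $\tau^*$.*

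*(a) From the response probability and the outcome law: $E\{m(X)\}$.*

*(b) From the propensity score and the transport map: $E\big[AR_t\{Y_t-T_t(H_t)\}/e(X)\big]$.*

*(c) From the propensity score, the transport map and the outcome mean:*

$$
E\Big[\frac{2A-1}{e_A(X)}\Big\{R_tY_t+\sum_{s=1}^tR_{s-1}(1-R_s)\,\mu^0_t(\tilde H_{s-1})\Big\}\Big],
$$

*where $\tilde H_s=T(H_s)$ if $A=1$ and $\tilde H_s=H_s$ if $A=0$.*

*Moreover, $\tau^*$ is the only functional on admissible laws with both of the following properties.*

*(i) If $F^1_s=F^0_s$ for all $s<t$, it equals the expression in (c) with $\tilde H=H$.*

*(ii) It is unchanged when each treated intermediate outcome $Y_s$, $s<t$, is replaced by $u_s(H_{s-1},Y_s)$, where $u_s$ is measurable and $u_s(h,\cdot)$ is an increasing bijection of $I$.*

The expression in (c) with $\tilde H=H$ is the estimand of Liu et al. (2021, Theorem 5(b)). Property (i) asks for agreement with it when there is no earlier benefit to carry over. Property (ii) says that an effect confined to the intermediate measurements should not contribute.

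In the normal model with a common covariance, $T$ subtracts $\nu^1(X)-\nu^0(X)$ from the outcomes. Formula (c) is then exactly the J2R rule in (1).

### 3.2 Sharp bounds under J2R

Let $Y^a=(Y^a_1,\dots,Y^a_t)$ be the trajectory under continued treatment $a$, and put $H^a_s=(X,Y^a_{\le s})$. Let $R(a)$ be the potential response indicators, and let $Y_t(a)$ be the final outcome under assignment to $a$. The treatment policy effect is $\tau=E\{Y_t(1)-Y_t(0)\}$.

**Assumption 1 (Treatment ignorability and consistency).** $A\perp\{Y^0,Y^1,R(0),R(1)\}\mid X$. Also $R_s=R_s(A)$, and $Y_s=Y^A_s$ when $R_s=1$.

**Assumption 2 (Dropout depends on the observed history).** For all $a$ and $s$, $P\{R_s(a)=1\mid R_{s-1}(a)=1,X,Y^0,Y^1\}$ is a function of $H^a_{s-1}$.

**Assumption 3 (No carry-over).** $Y_t(0)=Y^0_t$ and $Y_t(1)=R_t(1)Y^1_t+\{1-R_t(1)\}Y^0_t$.

**Assumption 4 (Non-anticipation).** $Y^0_s\perp H^1_{s-1}\mid H^0_{s-1}$ for all $s$.

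Assumption 4 says that, given the untreated course so far, the past response to the drug does not predict the next untreated outcome. Assumptions 2 and 4 involve both treatment worlds and cannot be tested.

Write $Z^a=S^a(X,Y^a)$ for the scores of the two potential trajectories. We do not assume that they are equal.

**Theorem 2.** *Suppose that $\mathbb P$ is admissible and Assumptions 1–4 hold.*

*(a) If $Z^1=Z^0$, then $\tau=\tau^*$. This is the case when $Y^1-Y^0$ is a function of $X$. Every admissible $\mathbb P$ arises from a model that satisfies Assumptions 1–4 with $Z^1=Z^0$.*

*(b) If $\mathbb P$ is $K$-regular, then $|\tau-\tau^*|\le C\,\|Z^1-Z^0\|^2$.*

*(c) Suppose that $p(x,\cdot)$ and $b(x,\cdot)$ are nondecreasing in each coordinate. Assume also that $Y^1_s\perp H^0_{s-1}\mid H^1_{s-1}$ for $1<s<t$. Then the set of values of $\tau$ compatible with $\mathbb P$ is exactly $[\tau^*,\tau^\dagger]$, where*

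$$
\tau^\dagger=E\big[p(X,Z)\{G^1_t(X,Z)-G^0_t(X,-Z)\}\big].
$$

Part (b) shows that departures from rank preservation matter only to second order. Part (c) gives an exact sense in which J2R is conservative.

The monotonicity condition in (c) concerns only the observed distribution. It holds if better past outcomes make the next outcome stochastically better in each group and make treated participants more likely to stay. The additional independence condition is vacuous for $t\le2$. For larger $t$ it is a real restriction, and it generally excludes a persistent latent responder type.

### 3.3 EIF and the EIF-based estimator

Formula (b) of Theorem 1 is sensitive to first-order errors in $T$. To correct them, define

$$
\begin{aligned}
\kappa_s(x,z_{\le s})&=E\{(p\,\partial_sb)(x,z_{\le s},Z_{>s})\},\\
\psi_s(x,z_{\le s})&=E\int_{Z_s}^{z_s}\kappa_s(x,z_{<s},v)\,dv .
\end{aligned}
$$

Thus $\kappa_s$ is the sensitivity of the final control outcome to the $s$th score, weighted by the chance of completing treatment. The function $\psi_s$ is its centred antiderivative.

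Let $S_s=S^A_s(H_s)$, which is observed when $R_s=1$, and put

$$
N(V;\eta)=m(X)+\frac{A}{e(X)}\{R_t\Delta(X,S)-m(X)\}
+\frac{2A-1}{e_A(X)}\sum_{s=1}^t\frac{R_s\,\psi_s(X,S_{\le s})}{\bar\pi_s(A,H_{s-1})}.
\tag{2}
$$

**Theorem 3.** *If $\mathbb P$ is $K$-regular, the EIF of $\tau^*$ in the nonparametric model is $\varphi(V)=N(V;\eta)-\tau^*$. The efficiency bound satisfies $E(\varphi^2)\le6K^2/\varepsilon^2$ for every $t$.*

For $t=1$, this is the EIF in Theorem 2 of Liu et al. (2021). For $t\ge2$, their EIF contains the density ratio between treated and control histories, whereas (2) compares the groups at equal ranks.

The difference can be large. In Example 1, the second-visit control term of their EIF is

$$2(1-A)\{(1-p)e^{\delta Y_1-\delta^2/2}-1\}(Y_2-\rho Y_1).$$

It contributes at least $2(1-\rho^2)(1-p)^2(e^{\delta^2}-1)$ to the variance. For our estimand, $E(\varphi^2)=2p^2(1+\rho^2)+2p(1-\rho^2)\le4$ for every $\delta$.

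We estimate $\tau^*$ by cross-fitting (Chernozhukov et al., 2018).

1. Split the sample into two halves, and fit $\hat\eta=(\hat e,\hat\pi,\hat F)$ on each.
2. Compute $\hat m$, $\hat\Delta$ and $\hat\psi_s$ from each fit. This requires only integration against the normal distribution, which we treat as exact.
3. Evaluate $\hat N_i=N(V_i;\hat\eta)$ with the fit from the other half, and set

$$
\hat\tau=n^{-1}\sum_i\hat N_i,\qquad \hat{\mathbb V}=n^{-2}\sum_i(\hat N_i-\hat\tau)^2 .
$$

### 3.4 Multiple robustness

Fix a fit $\hat\eta$. Let $W^a=\hat S^a\{X,G^a(X,Z)\}$ be the fitted scores of a trajectory whose true scores are $Z$. We measure the errors by

$$
\begin{aligned}
r_e&=\|\hat e(X)-e(X)\|, &
r_\pi&=\max_{a,s}\big\|(\hat{\bar\pi}_s-\bar\pi_s)\{a,(X,G^a_{<s}(X,Z))\}\big\|,\\
r_F&=\max_a\|W^a-Z\|, &
r_T&=\|W^1-W^0\|.
\end{aligned}
$$

Always $r_T\le2r_F$. Also, $r_T=0$ exactly when the fitted transport map is correct, which can happen when both outcome laws are wrong.

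**Theorem 4.** *Let $\mathbb P$ be admissible, and let $\hat\eta$ be $K$-regular with $r_F<\infty$. Then*

$$
|E\{N(V;\hat\eta)\}-\tau^*|\le C\cdot\mathrm{Rem},
\qquad
\mathrm{Rem}=r_er_\pi+r_F(r_e+r_\pi+r_T),
$$

*and $\|N(V;\hat\eta)\|\le C(1+r_F)$. Furthermore, for any admissible fit,*

$$
r_F^2\le\frac{2}{\varepsilon^2}\,E\sum_{s=1}^tR_s\,
\mathrm{KL}\big\{F^A_s(\cdot\mid H_{s-1})\,\big\|\,\hat F^A_s(\cdot\mid H_{s-1})\big\}.
\tag{3}
$$

Only the fit needs to be regular here. The expectation in (3) is the excess log loss of the outcome model on the observed data, so likelihood-based guarantees control $r_F$ directly.

In the next theorem, each error is the larger of its values for the two fits. Both $\mathbb P$ and $t$ may change with $n$, while $\varepsilon$ and $K$ are fixed.

**Theorem 5.** *Let $\mathbb P$ be admissible and let both fits be $K$-regular.*

*(a) If $r_F=O_P(1)$, then $|\hat\tau-\tau^*|\le C\cdot\mathrm{Rem}+O_P(n^{-1/2})$. In that case $\hat\tau$ is consistent whenever one of $(r_\pi,r_F)$, $(r_e,r_F)$ and $(r_e,r_\pi,r_T)$ tends to zero in probability.*

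*(b) Suppose that $\mathbb P$ is $K$-regular and $E(\varphi^2)$ is bounded away from zero. If $r_e+r_\pi+r_F=o_P(1)$ and $\mathrm{Rem}=o_P(n^{-1/2})$, then*

$$
\hat\tau-\tau^*=\frac1n\sum_{i=1}^n\varphi(V_i)+o_P(n^{-1/2}),
\qquad
\frac{\hat\tau-\tau^*}{\hat{\mathbb V}^{1/2}}\xrightarrow{d}\mathcal N(0,1).
$$

Part (a) is the analogue of the triple robustness of Liu et al. (2021). The transport map takes over the role of their time-varying propensity scores, which also compare histories across the groups. The rate conditions in (b) hold if $r_e$, $r_\pi$ and $r_F$ are all $o_P(n^{-1/4})$. In a randomized trial one can take $r_e=0$.

Combining Theorems 2 and 5 gives inference for the causal effect itself.

**Corollary 1.** *Assume the conditions of Theorem 5(b) and Assumptions 1–4. Under the conditions of Theorem 2(c),*

$$
\liminf_{n\to\infty} P\big\{\tau\ge\hat\tau-\Phi^{-1}(1-\alpha)\hat{\mathbb V}^{1/2}\big\}\ge1-\alpha .
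$$

*If instead $\|Z^1-Z^0\|=o(n^{-1/4})$, the two-sided Wald interval has asymptotically nominal coverage for $\tau$.*

### 3.5 Optimality of the remainder

We now ask whether another estimator, or another extension of standard J2R, could be more robust. We use the structure-agnostic formulation of Balakrishnan et al. (2023); see also Jin and Syrgkanis (2024). The analyst has a fixed fit $\hat\eta$, bounds on its errors, and $n$ new observations.

For $\bar r_e,\bar r_\pi\in[0,1]$ and $\bar r_F\in[n^{-1/2},1]$, let $\mathcal P$ contain the admissible laws with $r_e\le\bar r_e$, $r_\pi\le\bar r_\pi$ and $r_F\le\bar r_F$. Put

$$
\Lambda_n=n^{-1/2}+\bar r_e\bar r_\pi+\bar r_F(\bar r_e+\bar r_\pi+\bar r_F).
$$

**Theorem 6.** *(a) For every $K$-regular fit,*

$$
\sup_{\mathbb P\in\mathcal P}E\Big|n^{-1}\sum_iN(V_i;\hat\eta)-\tau^*\Big|\le C\Lambda_n .
$$

*(b) Let $t\ge2$, $X\in[0,1]$, $I=\mathbb R$, $\varepsilon\le1/8$ and $K\ge2$. There are a $K$-regular fit, a covariance matrix $\Sigma$ and a universal constant $c>0$ such that*

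$$
\inf_{\tilde\tau}\ \sup_{\mathbb P\in\mathcal P_\Sigma}E|\tilde\tau-\tau^*|\ge c\Lambda_n .
$$

*Here $\mathcal P_\Sigma\subset\mathcal P$ consists of the laws for which both $G^a(X,Z)$ are normal given $X$, with covariance $\Sigma$. If one further imposes $r_e=r_\pi=0$ and $r_T\le\bar r_T\le\bar r_F$, the minimax risk is still at least $c\,\bar r_F\bar r_T$.*

On $\mathcal P_\Sigma$, $\tau^*$ is the standard J2R contrast of (1), so part (b) applies to every functional that extends that contrast. In this worst-case sense, dropping normality costs only a constant factor.

## 4 Conclusion

For continuous outcomes under positivity, J2R without carry-over has a model-free definition. Under the conditions of Theorem 2(c), it gives the least favourable treatment policy effect. Under Lipschitz conditions, it can be estimated efficiently with flexible nuisance models.

The estimation theory also covers effects that are partly maintained. For fixed $t$, copy increments in reference and the maintained-effect models of White et al. (2020) have rank-preserving versions. These are linear combinations of terms $E\{R_r(1)(Y^1_s-Y^0_s)\}$ with $r\ge s$. The proofs of Theorems 3–5 apply to each term after replacing $(R_t,\bar\pi_t,G^a_t)$ by $(R_r,\bar\pi_r,G^a_s)$ in $R_t\Delta$, $p$ and $b$, with regularity imposed on the new functions.

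Several questions remain. We do not treat discrete outcomes or intermittent missingness. Without the conditions of Theorem 2(c), $\tau^*$ is compatible with the data but need not be the smallest compatible effect. The lower bound allows rough dependence on the covariates, so known smoothness may permit faster rates. We have not studied finite-sample performance numerically.

---

# Supplementary Materials

We use three published facts, in which $U$ and $U'$ are standard normal variables.

- **Rearrangement** (Cambanis et al., 1976). Let $f$ and $g$ be nondecreasing, with $f$ bounded and $g(U)$ integrable. For any joint law of $(U,U')$,
$$Ef(U)g(-U)\le Ef(U)g(U')\le Ef(U)g(U).$$
- **Gaussian Poincaré and concentration inequalities** (Boucheron et al., 2013). For Lipschitz $f$, $\operatorname{var}f(U)\le Ef'(U)^2$. A centred $L$-Lipschitz function $f$ of a standard normal vector satisfies $Ee^{\lambda f}\le e^{\lambda^2L^2/2}$.
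- **Transport inequality** (Talagrand, 1996). If $f$ is increasing and $f(U)$ has law $Q$, then $E\{f(U)-U\}^2\le2\,\mathrm{KL}\{Q\,\|\,\mathcal N(0,1)\}$.

We often omit the argument $X$.

## Web Appendix A. Proof of the identification results

### A.1 Two lemmas

**Lemma S1.** *Let $\mathbb P$ be admissible, and draw $(X,A)$ from its marginal law. Independently, draw a standard normal vector $Z$, a sign $\chi\in\{-1,1\}$ with any law, and independent uniform variables $\xi_1,\dots,\xi_t$. Set*

$$
Y^1=G^1(X,Z),\qquad Y^0=G^0(X,\chi Z),\qquad
R_s(a)=R_{s-1}(a)\,1\{\xi_s\le\pi_s(a,H^a_{s-1})\},
$$

*and define $Y_t(a)$ by Assumption 3. Then the observed data have law $\mathbb P$, Assumptions 1–4 hold, and $Y^1_s\perp H^0_{s-1}\mid H^1_{s-1}$ for all $s$.*

*Proof.* Given $(X,A,\chi,\xi,Z_{<s})$, both $Z_s$ and $\chi Z_s$ are standard normal. Hence $Y^a_s$ has conditional law $F^a_s(\cdot\mid H^a_{s-1})$, which gives both non-anticipation conditions. Assumptions 1–3 hold by construction. The successive factors of the observed likelihood are $e$, $\pi_s$ and $F^a_s$, so the observed law is $\mathbb P$. ∎

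We call the case $\chi=1$ the *canonical construction*. Expectations of functions of $V$ may be computed in it without making any causal assumption. In it we use the filtration $\mathcal G_s=\sigma(X,A,\xi,Z_{\le s})$. Then $R_s$ is $\mathcal G_{s-1}$-measurable, and

$$
E\big[1\{A=a\}R_s\mid X,Z\big]=e_a(X)\,\bar\pi_s(a,H^a_{s-1}).
\tag{S1}
$$

**Lemma S2.** *Let $(\mathcal G_s)$ be any filtration such that $X$ is $\mathcal G_0$-measurable. Let $Z$ be adapted, with $Z_s$ standard normal and independent of $\mathcal G_{s-1}$. Let $p,b,\kappa_s,\psi_s$ come from $K$-regular nuisance functions. For an adapted, square-integrable $W$, define*

$$
J_s(W)=\int_{Z_s}^{W_s}\kappa_s(W_{<s},v)\,dv .
$$

*(a) We have $\psi_s(W_{\le s})=\psi_s(W_{<s},Z_s)+J_s(W)$ and $|J_s(W)|\le k_s|W_s-Z_s|$. Given $\mathcal G_{s-1}$, the term $\psi_s(W_{<s},Z_s)$ has mean zero and variance at most $k_s^2$.*

*(b) For two such processes $W^0$ and $W^1$,*

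$$
\begin{aligned}
&\Big|\sum_sE\{J_s(W^1)-J_s(W^0)\}-E\big[p(Z)\{b(W^1)-b(W^0)\}\big]\Big|\\
&\qquad\le K(2K+3)\,\|W^1-W^0\|\,\big(\|W^1-Z\|+\|W^0-Z\|\big).
\end{aligned}
$$

*Proof.* Since $0\le p\le1$, the function $p\,\partial_sb$ is bounded by $k_s$ and is $(K+1)k_s$-Lipschitz. The same holds for $\kappa_s$. For fixed $w_{<s}$, the function $\psi_s(w_{<s},\cdot)$ has derivative $\kappa_s$ and has mean zero under the standard normal law. Part (a) follows, using the Poincaré inequality for the variance.

For (b), put $D=W^1-W^0$ and $B=|W^1-Z|+|W^0-Z|$. Write

$$
\begin{aligned}
J_s(W^1)-J_s(W^0)={}&\int_{W^0_s}^{W^1_s}\kappa_s(W^1_{<s},v)\,dv\\
&+\int_{Z_s}^{W^0_s}\{\kappa_s(W^1_{<s},v)-\kappa_s(W^0_{<s},v)\}\,dv .
\end{aligned}
$$

In the first integral, $(W^1_{<s},v)$ lies within distance $B$ of $Z_{\le s}$. Therefore

$$
|J_s(W^1)-J_s(W^0)-\kappa_s(Z_{\le s})D_s|
\le(K+1)k_s\big(|D_s|B+|W^0_s-Z_s|\,|D|\big).
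$$

By the Cauchy–Schwarz inequality, the right side sums over $s$ to at most $2K(K+1)|D|B$.

Every point on the segment from $W^0$ to $W^1$ lies within distance $B$ of $Z$. The mean value theorem therefore gives

$$
\Big|b(W^1)-b(W^0)-\sum_s\partial_sb(Z)D_s\Big|\le B\sum_sk_s|D_s|\le K|D|B .
$$

It remains to compare the two linear terms. The variable $D_s$ is $\mathcal G_s$-measurable, and $Z_{>s}$ is standard normal and independent of $\mathcal G_s$. Hence

$$
E\{p(Z)\,\partial_sb(Z)\,D_s\}=E\{\kappa_s(Z_{\le s})\,D_s\}.
$$

The linear terms cancel in expectation, and $E(|D|B)\le\|D\|\,\|B\|$ completes the proof. ∎

### A.2 Proof of Theorem 1

In the canonical construction, $T(H^1_s)=H^0_s$. By (S1), formula (b) equals $E\{p(Z)\Delta(Z)\}$, which is (a).

In (c), $\tilde H_{s-1}=H^0_{s-1}$ in both groups, and $\mu^0_t(H^0_{s-1})=E(Y^0_t\mid\mathcal G_{s-1})$. The factor multiplying this term is bounded and $\mathcal G_{s-1}$-measurable, so the term may be replaced by $Y^0_t$. The expression in braces becomes $Y^0_t+R_t(Y^A_t-Y^0_t)$. The contributions of the first $Y^0_t$ cancel between the groups, leaving (b).

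If $F^1_s=F^0_s$ for $s<t$, then $T$ is the identity on intermediate histories, which proves (i). The transformations in (ii) preserve admissibility, and leave each participant's scores, response indicators and final outcome unchanged. They therefore leave $p$, $G^1_t$ and $G^0_t$ unchanged, which proves (ii).

For uniqueness, take $u_s=T_s$ for $s<t$. The transformed law satisfies $F^1_s=F^0_s$ for $s<t$. By (i), any functional with both properties agrees with $\tau^*$ at that law. By (ii), it agrees with $\tau^*$ at $\mathbb P$. ∎

### A.3 Proof of Theorem 2

We first identify the two marginal laws by induction on $s$. Suppose that the functions in Assumption 2 equal $\pi_k$ for $k<s$. Then the observed distribution of $H_{s-1}$ on $\{A=a,R_{s-1}=1\}$ has the positive density $e_a\bar\pi_{s-1}$ relative to the law of $H^a_{s-1}$. So the function at visit $s$ equals $\pi_s$ almost surely. The probability of observing $Y^a_s$, given $(X,Y^0,Y^1)$, is thus a positive function of $H^a_{s-1}$ alone. Hence $Y^a_s$ given $H^a_{s-1}$ has law $F^a_s$.

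It follows that each $Z^a$ is standard normal and independent of $X$, and that $Y^a=G^a(X,Z^a)$. By Assumptions 2 and 3, $\tau=E[p(Z^1)\{G^1_t(Z^1)-b(Z^0)\}]$. Therefore

$$
\tau-\tau^*=E\big[p(Z^1)\{b(Z^1)-b(Z^0)\}\big].
\tag{S2}
$$

In this proof, let $\mathcal G_s=\sigma(H^0_s,H^1_s)$. By Assumption 4, $Z^0_s$ is standard normal and independent of $\mathcal G_{s-1}$.

*Part (a).* The first claim follows from (S2). A shift that depends only on $X$ preserves all conditional ranks, which gives the second. The canonical construction gives the third.

*Part (b).* Apply Lemma S2 with $Z=W^0=Z^0$ and $W^1=Z^1$. Then $J_s(Z^0)=0$. Also $EJ_s(Z^1)=E\psi_s(Z^1_{\le s})=0$, by Lemma S2(a) and the marginal law of $Z^1$. Lemma S2(b) gives

$$
\big|E[p(Z^0)\{b(Z^1)-b(Z^0)\}]\big|\le K(2K+3)\|Z^1-Z^0\|^2 .
$$

Both $p$ and $b$ are $K$-Lipschitz. Replacing $p(Z^0)$ by $p(Z^1)$ thus changes the expectation by at most $K^2\|Z^1-Z^0\|^2$. Now use (S2).

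*Part (c).* Let $Z$ be a standard normal vector independent of everything else, and put

$$
L^\pm_s=E\{p(Z^1_{\le s},Z_{>s})\,b(Z^0_{\le s},\pm Z_{>s})\},\qquad 0\le s\le t .
$$

Condition on $\mathcal G_{s-1}$ and $Z_{>s}$. The two factors are then nondecreasing functions of $Z^1_s$ and $Z^0_s$, respectively. For $s<t$, both variables are conditionally standard normal. The rearrangement inequality gives $L^+_s\le L^+_{s-1}$ and $L^-_s\ge L^-_{s-1}$. For $s=t$ both are equalities, because $p$ does not depend on $z_t$ and $Z^0_t$ is conditionally standard normal. Consequently

$$
E\{p(Z)b(-Z)\}\le E\{p(Z^1)b(Z^0)\}\le E\{p(Z)b(Z)\}.
$$

By (S2), $\tau^*\le\tau\le\tau^\dagger$. In Lemma S1, taking $P(\chi=1)=q$ gives $\tau=q\tau^*+(1-q)\tau^\dagger$. Every point of the interval is therefore attained. ∎

## Web Appendix B. Proof of the EIF

We prove Theorem 3 using Theorem 4, whose proof in C.1 does not depend on this appendix.

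In the canonical construction, write $\varphi=\varphi_1+\varphi_2$, where

$$
\varphi_1=\frac Ae\{R_t\Delta(Z)-m\}+m-\tau^*,
\qquad
\varphi_2=\sum_sw_s\psi_s(Z_{\le s}),
\qquad
w_s=\frac{(2A-1)R_s}{e_A\,\bar\pi_s(A,H^A_{s-1})}.
$$

We have $E\varphi_1=0$ and

$$
E\varphi_1^2=E\{\operatorname{var}(R_t\Delta\mid X,A=1)/e\}+\operatorname{var}m\le K^2/\varepsilon .
$$

The summands of $\varphi_2$ are martingale differences by Lemma S2(a). By (S1),

$$
E\varphi_2^2=\sum_{a,s}E\big[\psi_s^2/\{e_a\bar\pi_s(a,H^a_{s-1})\}\big]\le2K^2/\varepsilon^2 .
$$

Thus $E\varphi=0$ and $E\varphi^2\le6K^2/\varepsilon^2$.

Let $d\mathbb P_\theta=(1+\theta g)\,d\mathbb P$, where $g(V)$ is bounded and has mean zero. Each factor of the likelihood is multiplied by $(1+\theta g')/(1+\theta g'')$, where $g'$ and $g''$ are successive conditional means of $g$. This ratio is $1+O(\theta)$ uniformly. For small $\theta$, $\mathbb P_\theta$ is therefore admissible with constant $\varepsilon/2$.

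Regard $\mathbb P_\theta$ as the truth and the nuisance functions $\eta$ of $\mathbb P$ as the fit. Then $r_e$ and $r_\pi$ are $O(|\theta|)$. Each conditional Kullback–Leibler divergence is at most the corresponding $\chi^2$ divergence, which is $O(\theta^2)$. By (3), $r_F=O(|\theta|)$. Theorem 4 now gives

$$
\tau^*(\mathbb P_\theta)=E_\theta N(V;\eta)+O(\theta^2)
=\tau^*(\mathbb P)+\theta E(\varphi g)+O(\theta^2).
$$

These scores $g$ are dense in the mean-zero subspace of $L_2(\mathbb P)$, which contains $\varphi$. Hence $\varphi$ is the EIF. ∎

## Web Appendix C. Proof of the multiple robustness

### C.1 Proof of Theorem 4

Work in the canonical construction, and let hats denote quantities computed from $\hat\eta$. The processes $W^a$ are adapted, and $Y^a=\hat G^a(X,W^a)$. Thus

$$
\Delta(Z)=\hat\Delta(W^1)+\hat b(W^1)-\hat b(W^0).
\tag{S3}
$$

The quantities $p(Z)$ and $\hat p(W^1)$ are the true and fitted completion probabilities at the same history. Since $\hat p$ is $K$-Lipschitz,

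$$
\|p(Z)-\hat p(Z)\|\le r_\pi+Kr_F .
\tag{S4}
$$

Put $\tilde m(X)=E\{p(Z)\hat\Delta(W^1)\mid X\}$. Then

$$
\tilde m-\hat m=E\big[p(Z)\{\hat\Delta(W^1)-\hat\Delta(Z)\}+\{p(Z)-\hat p(Z)\}\hat\Delta(Z)\,\big|\,X\big].
$$

By regularity, the conditional Cauchy–Schwarz inequality and (S4),

$$
\|\tilde m-\hat m\|\le C(r_\pi+r_F).
\tag{S5}
$$

*The second moment.* On $\{R_s=1\}$, the observed fitted scores are $W^A_{\le s}$. By Lemma S2(a),

$$
N(V;\hat\eta)=\hat m+\frac A{\hat e}\{R_t\hat\Delta(W^1)-\hat m\}
+\sum_s\hat w_s\hat\psi_s(W^A_{<s},Z_s)+\sum_s\hat w_s\hat J_s(W^A).
\tag{S6}
$$

Here $\hat w_s=(2A-1)R_s/\{\hat e_A\hat{\bar\pi}_s(A,H^A_{s-1})\}$ is $\mathcal G_{s-1}$-measurable and bounded by $\varepsilon^{-2}$.

The first sum in (S6) is a sum of martingale differences, with norm at most $K\varepsilon^{-2}$. The second is at most $K\varepsilon^{-2}|W^A-Z|$ in absolute value. Also $|\hat m|\le K$ and $\|\hat\Delta(W^1)\|\le K(1+r_F)$. Hence $\|N(V;\hat\eta)\|\le C(1+r_F)$.

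*The bias.* Define

$$
\omega^a_s=\frac{e_a\,\bar\pi_s(a,H^a_{s-1})}{\hat e_a\,\hat{\bar\pi}_s(a,H^a_{s-1})},
\qquad\text{so that}\qquad
\|\omega^a_s-1\|\le\varepsilon^{-2}(r_e+r_\pi).
$$

Take expectations in (S6) using (S1), and subtract $\tau^*=E\{p(Z)\Delta(Z)\}$ using (S3). The bias is $B_1+B_2+B_3+B_4$, where

$$
\begin{aligned}
B_1&=E\{(e/\hat e-1)(\tilde m-\hat m)\},\\
B_2&=\sum_sE\{(\omega^1_s-1)\hat J_s(W^1)-(\omega^0_s-1)\hat J_s(W^0)\},\\
B_3&=\sum_sE\{\hat J_s(W^1)-\hat J_s(W^0)\}-E\big[\hat p(Z)\{\hat b(W^1)-\hat b(W^0)\}\big],\\
B_4&=E\big[\{\hat p(Z)-p(Z)\}\{\hat b(W^1)-\hat b(W^0)\}\big].
\end{aligned}
$$

We bound these in turn.

- By (S5), $|B_1|\le Cr_e(r_\pi+r_F)$.
- Since $\sum_s\|\hat J_s(W^a)\|\le\sum_s\hat k_s\|W^a_s-Z_s\|\le Kr_F$, we have $|B_2|\le C(r_e+r_\pi)r_F$.
- Lemma S2(b), applied to the fit, gives $|B_3|\le Cr_Tr_F$.
- By (S4) and $r_T\le2r_F$, we have $|B_4|\le K(r_\pi+Kr_F)r_T\le Cr_F(r_\pi+r_T)$.

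Their sum is at most $C\cdot\mathrm{Rem}$.

*Inequality (3).* Given $(X,Z_{<s})$, the score $W^a_s$ is an increasing function of $Z_s$. Kullback–Leibler divergence is invariant under bijections. So the divergence of the conditional law of $W^a_s$ from $\mathcal N(0,1)$ equals that of $F^a_s(\cdot\mid H^a_{s-1})$ from $\hat F^a_s(\cdot\mid H^a_{s-1})$. Apply the transport inequality conditionally and sum over $s$. Then use (S1) and $e_a\bar\pi_s\ge\varepsilon^2$. ∎

### C.2 Proof of Theorem 5

**Lemma S3.** *If both $\mathbb P$ and $\hat\eta$ are $K$-regular, then*

$$
\|N(V;\hat\eta)-N(V;\eta)\|\le C\big(r_e+r_\pi+r_F+r_F^{1/2}\big).
$$

*Proof.* We first bound the error in the gradient of $b$. Let $f=\hat b-b$. Since $b(Z)=\hat b(W^0)$, we have $\|f(Z)\|\le Kr_F$.

For fixed $x$, expand $f=\sum_jf_j$ into Hermite components of degree $j$. Then

$$
E|\nabla f|^2=\sum_jj\,Ef_j^2,
\qquad
E|\nabla^2f|^2=\sum_jj(j-1)\,Ef_j^2,
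$$

where the Hessian is a weak derivative and carries the Frobenius norm. Regularity gives $|\nabla f|\le2K$. It also gives $|\nabla^2f|\le2K$, because row $s$ of the Hessian has norm at most $k_s+\hat k_s$. Thus $\sum_jj^2Ef_j^2\le8K^2$. Applying the Cauchy–Schwarz inequality and averaging over $X$ yields

$$
\|\nabla f(Z)\|^2\le\sqrt8\,K\,\|f(Z)\|\le3K^2r_F .
$$

By Jensen's inequality and (S4),

$$
\sum_s\|(\hat\kappa_s-\kappa_s)(Z_{\le s})\|^2
\le2K^2\|\hat p(Z)-p(Z)\|^2+2\|\nabla f(Z)\|^2
\le C(r_\pi^2+r_F^2+r_F).
\tag{S7}
$$

By (S6), the difference $N(V;\hat\eta)-N(V;\eta)$ is the sum of six terms:

$$
\begin{aligned}
&(1-A/\hat e)(\hat m-m)+\frac{AR_t}{\hat e}\{\hat\Delta(W^1)-\Delta(Z)\}
+A\Big(\frac1{\hat e}-\frac1e\Big)\{R_t\Delta(Z)-m\}\\
&+\sum_s\hat w_s\hat J_s(W^A)+\sum_s(\hat w_s-w_s)\psi_s(Z_{\le s})
+\sum_s\hat w_s\{\hat\psi_s(W^A_{<s},Z_s)-\psi_s(Z_{\le s})\}.
\end{aligned}
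$$

By (S3), both $\|\hat\Delta(W^1)-\Delta(Z)\|$ and $\|\tilde m-m\|$ are at most $Kr_T$. With (S5), the first two terms have norm at most $C(r_\pi+r_F)$. The third has norm at most $Cr_e$, by conditioning on $(X,A)$. The fourth has norm at most $Cr_F$, as in C.1.

The last two terms are sums of martingale differences. The fifth has squared norm at most

$$\sum_sk_s^2\|\hat w_s-w_s\|^2\le C(r_e+r_\pi)^2.$$

For the sixth, apply the Poincaré inequality given $\mathcal G_{s-1}$. Its squared norm is at most

$$
\varepsilon^{-4}\sum_s\|\hat\kappa_s(W^A_{<s},Z_s)-\kappa_s(Z_{\le s})\|^2\le C(r_\pi^2+r_F^2+r_F),
$$

by (S7) and the $(K+1)\hat k_s$-Lipschitz property of $\hat\kappa_s$. ∎

*Part (a).* Condition on the half used for fitting, and apply Chebyshev's inequality on the other half. Theorem 4 bounds the conditional bias and variance, which gives the stated bound. The consistency claims follow because $r_e,r_\pi\le1$ and $r_T\le2r_F$.

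*Part (b).* Apply the same conditioning to $N(V;\hat\eta)-N(V;\eta)$. Its conditional mean is $o_P(n^{-1/2})$ by Theorem 4, and its conditional second moment is $o_P(1)$ by Lemma S3. This proves the linear expansion.

We next bound $E\varphi^4$ uniformly in $t$. Given $X$, the function $\Delta$ is $K$-Lipschitz and its mean is bounded by $K$. Gaussian concentration therefore gives $E\varphi_1^4\le C$. Applying concentration successively to the summands of $\varphi_2$ gives

$$Ee^{\lambda\varphi_2}\le\exp\{\lambda^2K^2/(2\varepsilon^4)\}.$$

Thus $E\varphi^4\le C$, and Lyapunov's central limit theorem applies.

Finally, $n^{-1}\sum_i\varphi(V_i)^2-E\varphi^2=o_P(1)$ by Chebyshev's inequality. Lemma S3 and the conditional Markov inequality give $n^{-1}\sum_i\{\hat N_i-N(V_i;\eta)\}^2=o_P(1)$. Hence $n\hat{\mathbb V}/E\varphi^2\to1$ in probability. ∎

## Web Appendix D. Proof of the minimax bounds

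Theorem 6(a) follows from the bias and second-moment bounds in Theorem 4. For part (b), we use the mixture device of Robins and Ritov (1997).

*The fit.* Let $X$ be uniform on $[0,1]$ and let $\hat e=1/2$. Set

$$
\hat G^a_s(z)=z_s\quad(s<t),\qquad \hat G^a_t(z)=a+z_{t-1}+z_t .
$$

Let all response probabilities equal one, except that $\hat\pi_t(1,H_{t-1})=q(Y_{t-1})$, where $q=1/4+\Phi/2$. This fit is 2-regular. Let $\Sigma$ be its outcome covariance matrix. The function $\bar q(u)=Eq(Z_1+u)$ satisfies $\bar q(0)=1/2$ and $\bar q'\ge c_0>0$ on $[-1,1]$.

*The perturbations.* At each $x$, consider the conditional law with propensity score $e$ and

$$
\pi_t(1,H_{t-1})=q(Y_{t-1})+\gamma,\qquad
G^a(z)=\hat G^a(z+d^a),\qquad d^a=(0,\dots,0,u^a,v^a).
$$

We require $e\in[1/4,3/4]$, $|\gamma|\le1/8$ and $|d^a|\le1$. This law is admissible and has normal outcomes with covariance $\Sigma$. Since $W^a=Z+d^a$, the four errors at $x$ are $|e-1/2|$, $|\gamma|$, $\max_a|d^a|$ and $|d^1-d^0|$. The conditional estimand is

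$$
m=\{\bar q(u^1)+\gamma\}\,(1+u^1+v^1-u^0-v^0).
\tag{S8}
$$

*Reduction to two priors.* Suppose that two priors $\Pi_+$ and $\Pi_-$ on $(e,\gamma,d^0,d^1)$ respect the error bounds and give the same mixture law for one observation. Let $m_\pm$ be the prior means of (S8). We claim that the minimax risk is at least half of the *gap* $|m_+-m_-|$.

Divide $[0,1]$ into $M$ equal cells, and draw the parameters independently in each cell from the chosen prior. With probability at least $1-n^2/M$, the sample covariates occupy distinct cells. On that event, the data have the same law under both priors. Also, $\tau^*$ is an average of $M$ bounded independent variables, so $E_\pm|\tau^*-m_\pm|=O(M^{-1/2})$. The average of the two Bayes risks of any estimator is therefore at least

$$
\tfrac12|m_+-m_-|(1-n^2/M)-O(M^{-1/2}).
$$

Letting $M\to\infty$ proves the claim.

Put $\alpha=\bar r_F$, $\beta=\bar r_\pi/8$ and $\zeta=\bar r_e/2$. In the constructions below, unspecified parameters keep their fitted values.

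*1. Outcome law and transport map.* Let $\vartheta=\bar r_T/\bar r_F\in[0,1]$, and let $\omega$ be uniform on $[0,2\pi)$. Under $\Pi_\pm$, set

$$
(u^1,v^1)=\alpha(\cos\omega,\sin\omega),\qquad
(u^0,v^0)=\alpha\big(\cos(\omega\pm\vartheta),\sin(\omega\pm\vartheta)\big).
$$

Then $|d^a|=\bar r_F$ and $|d^1-d^0|\le\bar r_T$. An observation belongs to only one group, and each group's shift is uniform on the circle under both priors. So the mixture laws agree. By (S8), the gap is

$$
2\alpha\sin\vartheta\,\big|E\{\bar q(\alpha\cos\omega)(\cos\omega-\sin\omega)\}\big|.
$$

The sine term vanishes by symmetry, and $E\{\bar q(\alpha\cos\omega)\cos\omega\}\ge c_0\alpha/2$. Since $\sin\vartheta\ge\vartheta/2$, the gap is at least $c_0\bar r_F\bar r_T/2$. This proves the last claim of the theorem. Taking $\bar r_T=\bar r_F$ gives the term $\bar r_F^2$.

*2. Outcome law and response probability.* Let $\lambda$ be a fair sign. Under $\Pi_\pm$, set $\gamma=\beta\lambda$ and $v^0=\pm\alpha\lambda$. Each group's parameters again have the same law under both priors. By (S8), $m_\pm=1/2\mp\alpha\beta$, so the gap is $2\alpha\beta$.

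*3. Propensity score and either other function.* Under $\Pi_+$, let $\lambda$ be a fair sign and set $e=(1+\zeta\lambda)/2$. Under $\Pi_-$, set $e=1/2$ and let $P(\lambda=1)=(1+\zeta)/2$. Both priors give

$$P(A=1,\lambda=l)=(1+\zeta l)/4,\qquad P(A=0)=1/2.$$

The mixture laws therefore agree whenever the remaining perturbation affects only the treated group and is the same function of $\lambda$ under both priors. Taking $v^1=\alpha\lambda$ gives the gap $\alpha\zeta/2$. Taking $\gamma=\beta\lambda$ instead gives the gap $\beta\zeta$.

*4. Sampling error.* Compare the two laws with $v^1\equiv0$ and $v^1\equiv n^{-1/2}\le\bar r_F$. Their estimands differ by $n^{-1/2}/2$. The Kullback–Leibler divergence between the two samples is at most $1/2$, so their total variation distance is at most $1/2$ by Pinsker's inequality. The minimax risk is thus at least $n^{-1/2}/8$.

The minimax risk exceeds a universal multiple of each of the five terms of $\Lambda_n$, and hence a universal multiple of their sum. ∎
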